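# THE WORST CASE OF PARAMETRIC PRINCIPAL PIVOTING FOR CONCAVE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 1983 report of Pang asserts that parametric principal pivoting, with the all-ones parametric vector, solves the concave regression problem on $n+2$ points in at most $n$ pivots. We disprove this assertion and determine how far it can be repaired. Over all abscissae, weights and observations, the worst case for the all-ones vector is $2^{n/2+o(n)}$ pivots. If the vector is chosen optimally from the abscissae and weights, but without the observations, the worst case is $2^{n/4+o(n)}$. The upper bounds assume generic data or lexicographic tie-breaking. The lower bounds use unit weights and unequally spaced integer abscissae of $O(n)$ bits. For the all-ones vector, $2^{\Omega(n)}$ pivots can occur even with equal spacing and unit weights.

AMS (MOS) Subject Classification: 90C20, 90C33, 90C60

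Key Words: linear complementarity, parametric principal pivoting, concave regression, $n$-step vector, hidden Z, exponential lower bound

## SIGNIFICANCE AND EXPLANATION

A pivoting method that is slow with one parametric vector may be fast with another. We exhibit least-squares concave fitting problems for which no choice made before seeing the observations avoids exponential behavior. We also find the exact exponential rate that the best choice achieves.

## 1. INTRODUCTION

Consider the linear complementarity problem (LCP)

$$y=q+Mx\ge0,\qquad x\ge0,\qquad x^Ty=0, \tag{1}$$

where $M$ is a P-matrix of order $n$. The parametric principal pivoting algorithm chooses $p>0$ and follows the solution for $q+\theta p$ as $\theta$ decreases to zero. Pang [13] showed that $n$ pivots suffice for every $q$ if

$$M_{LL}^{-1}p_L\ge0\quad\text{for all index sets }L. \tag{2}$$

We call such a $p$ an $n$-step vector. Theorem 3 of [13] provides one whenever $M^T$ is a hidden Z-matrix as well as a P-matrix. See Morris and Lawrence [11] for a converse.

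The application that motivated [13] was Hildreth's concave regression problem [8], whose matrix is symmetric, positive definite and 5-diagonal. Theorem 2 of [13] asserts that the all-ones vector $\mathbf 1$ satisfies (2) for every such matrix. This is false. To our knowledge the assertion was not repeated in the journal version [14], and we know of no published analysis of the actual worst case.

The failure of (2) leaves open whether a polynomial bound holds, either for $\mathbf 1$ or for a better vector computed from $M$. Let $\pi(M,p)$ be the largest number of pivots over generic $q$. We prove that

$$\max_M\pi(M,\mathbf 1)=2^{n/2+o(n)},\qquad \max_M\min_{p>0}\pi(M,p)=2^{n/4+o(n)}, \tag{3}$$

where $M$ ranges over concave regression matrices of order $n$. We also prove $\pi(T_n,\mathbf 1)=2^{\Omega(n)}$ for the Toeplitz matrix $T_n$ with band $(1,-4,6,-4,1)$, which corresponds to unit spacing and unit weights.

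Exponential complementary pivot paths go back to Murty [12] and, for symmetric positive definite matrices, to Fathi [4]. Such an example need not survive a change of $p$. Murty's matrix, for instance, is triangular and has an $n$-step vector. Exponential examples are also known for support vector machine paths [6], lasso paths [10] and the Lawson–Hanson method [3]. These works construct their own matrices and do not give bounds for concave regression. For tridiagonal matrices the known results are positive: the P-matrix LCP is polynomially solvable [7], and the weighted fused lasso path has $O(n^2)$ pieces [1].

Our use of geometrically growing right-hand sides follows Klee and Minty [9] and Murty [12]. Truncated cubics, Wronskians and total nonnegativity are classical tools for splines and elastic beams; see [5].

Section 2 fixes notation and locates the error in [13]. Section 3 proves the lower bounds in (3), and Section 4 treats equal spacing. Section 5 proves the upper bounds. Section 6 concerns Lemke's method.

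## 2. THE REGRESSION PROBLEM AND ITS PIVOT PATH

A *design* of order $n$ consists of abscissae $\alpha_0<\dots<\alpha_{n+1}$ and positive weights $w_0,\dots,w_{n+1}$. Put $W=\operatorname{diag}(w_i)$, $\beta_i=1/(\alpha_{i+1}-\alpha_i)$ and

$$(Du)_i=\beta_i(u_{i+1}-u_i)-\beta_{i-1}(u_i-u_{i-1}).$$

Define $A$ by $(Au)_i=-(Du)_i$ for $1\le i\le n$. Given observations $a$, concave regression minimizes $\sum w_i(u_i-a_i)^2$ subject to $Au\ge0$. Its optimality conditions are (1) with

$$M=AW^{-1}A^T,\qquad q=Aa,\qquad y=Au.$$

Every $q$ arises in this way: set $a_0=a_1=0$ and solve successively for the slopes. If $q$ and the abscissae are integers of $O(n)$ bits, so are these observations.

An index $i$ is *degenerate* in a solution if $x_i=y_i=0$. If the solution for a right-hand side $r$ has no degenerate index, we call $K=\{i:y_i>0\}$ the *knot set* of $r$. Its complement is then the only feasible set $L$ of basic $x$-variables. The vectors with a given knot set form the interior of a simplicial cone.

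Let $\nu(M,p,q)+1$ be the number of distinct knot sets of the vectors $q+\theta p$, $\theta>0$. One of them is always $\{1,\dots,n\}$. The algorithm must visit them all, so it makes at least $\nu(M,p,q)$ pivots under any tie-breaking rule.

For $q$ outside a finite union of proper subspaces, the line $q+\theta p$ meets degeneracy only at finitely many nonzero $\theta$, one index at a time. For such *generic* $q$ the algorithm makes exactly $\nu(M,p,q)$ pivots. Small perturbations of $q$ cannot decrease $\nu$, so

$$\pi(M,p)=\max_q\nu(M,p,q).$$

Lexicographic tie-breaking simulates a generic perturbation [2], so it uses at most $\pi(M,p)$ pivots for every $q$.

The proof of Theorem 2 in [13] fails at its base case $|L|=2$. For unit weights, $\beta_1=7$, $\beta_2=\beta_3=1$ and $L=\{1,3\}$, the first entry of $M_{LL}^{-1}\mathbf 1$ has the sign of $M_{33}-M_{13}=6-7$. Restricting to equal spacing and changing $p$ does not restore (2).

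**Proposition 1.** *For $n\ge14$, the matrix $T_n$ has no $n$-step vector and is not hidden Z.*

*Proof.* Multiplication by $T_8$ verifies that $(T_8^{-1})_{8,i}=i(i+1)(9-i)/110$. For $L=\{1,\dots,8,10\}$, the last inequality in (2) gives
$$p_{10}\ge\sum_{i=1}^8(T_8^{-1})_{8,i}\,p_i\ge\tfrac{12}{11}p_5.$$
The reflection $i\mapsto15-i$ gives $p_5\ge\frac{12}{11}p_{10}$, a contradiction. The last assertion follows from Theorem 3 of [13]. ∎

This answers the question, raised in [13, Section 3], of whether the regression matrix is always hidden Z.

Below, $e_i$ is a unit vector and $\mathbf 1_S$ is the indicator vector of $S$. All constants implicit in $O(\cdot)$ are absolute.

## 3. A LOWER BOUND FOR EVERY PARAMETRIC VECTOR

**Theorem 1.** *Let $n\ge6$.*

*(i) There are a design and a vector $q$ with $\nu(M,\mathbf 1,q)\ge2^{n/2-3}$.*

*(ii) There are a design and two vectors $q',q''$ such that, for every $p>0$,*
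$$\max\{\nu(M,p,q'),\nu(M,p,q'')\}\ge2^{n/4-3}.$$

*In both parts the weights are one, and the abscissae and observations are integers of $O(n)$ bits.*

We first construct a long path driven by a single end coordinate. We then use large gaps in the design to make any parametric vector act like such a drive.

The first lemma allows us to ignore the sign conditions at indices whose status never changes.

**Lemma 1.** *Partition $\{1,\dots,n\}$ into $F,S,J$, and let $K\subseteq J$. Suppose that $y=q+\theta p+Mx$ satisfies*
$$y_F=0,\qquad x_S=0,\qquad x_K=0<y_K,\qquad y_{J\setminus K}=0<x_{J\setminus K}.$$
*Let $B>\max(\|x\|_\infty,\|y\|_\infty)$ and $\hat q=q+B\mathbf 1_S-BM\mathbf 1_F$. Then $\hat q+\theta p$ has knot set $K\cup S$.*

*Proof.* Its solution is $(x+B\mathbf 1_F,\ y+B\mathbf 1_S)$. ∎

**Lemma 2.** *Let $0=t_0<t_1<\dots<t_{k+1}=N+1$ be integers whose consecutive differences lie between $2$ and $13$, and let $J=\{t_1,\dots,t_k\}$. There are $b\in\mathbb Z^N$ and, for each $K\subseteq J$, affine maps $x^K:\mathbb R^N\to\mathbb R^N$ and $\tau^K:\mathbb R^N\to\mathbb R$ with the following property. If $\|\eta\|_\infty\le1$, then*
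$$x=x^K(\eta),\qquad y=b+\eta+\tau^K(\eta)e_N+T_Nx$$
*satisfy*
$$x_1=0,\qquad x_K=0<y_K,\qquad x_{J\setminus K}>0,\qquad y_i=0\ \ (i\notin K).$$
*The entries of $b$ and the coefficients of the maps have absolute value at most $2^{O(N)}$.*

*Proof.* Let $\Delta^4$ be the central fourth difference. Put $G(i)=(i^3-i)/6$ for $i\ge0$, and $G(i)=0$ otherwise. Then $\Delta^4G$ is one at $0$ and zero elsewhere.

Set $b_{t_j}=\Lambda^j$ for $0\le j\le k$, where $\Lambda$ is a large absolute integer, and set the other entries of $b$ to zero. Index $0$ is auxiliary, and $\eta_0=0$. We seek
$$x_i=\sum_{j=0}^{N-1}(y_j-b_j-\eta_j)G(i-j),\qquad y_j=0\ \text{ for }j\notin K\cup\{0\}.$$
The equations $x_t=0$, $t\in K\cup\{N+1\}$, form a triangular system for the remaining $y_j$, with positive diagonal. Its solution has $x_{-1}=x_0=x_1=x_{N+1}=0$, so the first $N-1$ rows of the required equation hold. Define $\tau^K(\eta)$ by the last row, with $y_N=0$.

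We check the signs first for $\eta=0$. Write $X_i=x_{t_i}$, $Y_i=y_{t_i}$ and $g_{ij}=G(t_i-t_j)$. With $\gamma=367$, we have $(i-j)^3\le g_{ij}\le\gamma(i-j)^3$ for $i>j$. Hence, for $l<j<i$,
$$g_{il}\le\gamma(i-j+1)^3g_{jl},\qquad g_{il}\le\gamma(j-l+1)^3g_{ij}. \tag{4}$$

Call $(u,v)$ a *span* if $t_u<t_v$ are consecutive elements of $K\cup\{0,N+1\}$. We prove, from left to right, that each span satisfies
$$0<g_{vu}Y_u\le2\gamma\Lambda^{v-1}. \tag{5}$$
For $u<i\le v$ we have $X_i=g_{iu}Y_u-E_i$, where
$$E_i=\sum_{j<i}g_{ij}\Lambda^j-\sum_{(u',v')}g_{iu'}Y_{u'}$$
and the second sum is over the earlier spans. By (4) and (5), each of its terms lies between $0$ and $2\gamma^2(i-v'+1)^3\Lambda^{v'-1}$. The numbers $v'-1$ are distinct and at most $i-2$. Thus, for large $\Lambda$,
$$|E_i-g_{i,i-1}\Lambda^{i-1}|\le3\gamma^2\sum_{j\le i-2}(i-j)^3\Lambda^j\le\tfrac12\Lambda^{i-1}.$$
It follows that $\frac12\Lambda^{i-1}\le E_i\le2\gamma\Lambda^{i-1}$. Since $X_v=0$, this proves (5). For $u<i<v$, (4) now gives
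$$X_i\ge\frac{\Lambda^{v-1}}{2\gamma(v-i+1)^3}-2\gamma\Lambda^{i-1}>0,$$
provided $\Lambda^d>4\gamma^2(d+1)^3$ for every $d\ge1$. All the signs are therefore correct for $\eta=0$.

The triangular system is integral. Its determinant is at most $8^{N+1}$, because $G(h)\le8^h$. The positive quantities above are consequently at least $8^{-N-1}$. By (4), the changes $Y'_u$ caused by a perturbation with $\|\eta\|_\infty\le1$ satisfy
$$|Y'_u|\le(N+1)^4+\gamma\sum_{u'<u}(u-u'+1)^3|Y'_{u'}|.$$
Hence the changes in $y$, $x$ and $\tau^K$ are at most $2^{O(N)}$, independently of $b$. Multiplying $b$ by a sufficiently large integer of size $2^{O(N)}$ completes the proof. ∎

Now fix $3\le\ell<n$. Take unit weights, $\alpha_0=0$, and
$$\alpha_{i+1}-\alpha_i=\begin{cases}R,&i\in\{0,\ell,n\},\\1,&\text{otherwise.}\end{cases} \tag{6}$$
Put $\varepsilon=1/R$, $I=\{2,\dots,\ell-1\}$ and $P=\{\ell+1,\dots,n\}$. Then $M_{II}=T_{\ell-2}$, and the only nonzero entry of $M_{IP}$ is $M_{\ell-1,\ell+1}=\varepsilon$.

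**Lemma 3.** *There is a number $\kappa$, independent of $\varepsilon$, with $2^{-O(n)}\le\kappa\le2^{O(n)}$ and the following property. If $\varepsilon\le2^{-Cn}$ for a sufficiently large absolute $C$, then every entry of $\varepsilon^2M_{PP}^{-1}$ is within $\varepsilon2^{O(n)}$ of $\kappa$.*

*Proof.* Let $Q$ be the identity matrix of order $|P|$ with its first row replaced by $\varepsilon^{-1}\mathbf 1^T$. Let $A_P$ consist of the rows of $A$ indexed by $P$, and write $\delta_i=u_{i+1}-u_i$.

The first row of $QA_P$ is the linear form $\delta_\ell-\delta_n$. The other rows, if any, are affine in $\varepsilon$. At $\varepsilon=0$ they are $\delta_{i-1}-\delta_i$ for $\ell+2\le i<n$, and $\delta_{n-1}$. These $|P|$ forms are independent.

Let $H(\varepsilon)=QM_{PP}Q^T$ be the Gram matrix of the rows. Then $H(0)$ is integral and positive definite, with spectral norm $O(1)$. Its determinant is at least one, so its least eigenvalue is at least $2^{-O(n)}$. Moreover, $H(\varepsilon)=H(0)+O(\varepsilon)$ and $\varepsilon Q=e_1\mathbf 1^T+O(\varepsilon)$. The identity
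$$\varepsilon^2M_{PP}^{-1}=(\varepsilon Q)^TH(\varepsilon)^{-1}(\varepsilon Q)$$
proves the lemma with $\kappa=(H(0)^{-1})_{11}$. ∎

**Lemma 4.** *In (6), let $R=2^{Cn}$ with $C$ a sufficiently large absolute integer. There is an integer vector $q$, with entries of $O(n)$ bits, such that*
$$\nu(M,p,q)\ge2^{\lfloor(\ell-3)/2\rfloor}$$
*for every $p>0$ that has a largest entry in $P$.*

*Proof.* Scale $p$ so that $\sum_{i\in P}p_i=1$. Then $\|p\|_\infty\le1$. Apply Lemma 2 on $I$ with differences $2$ or $3$, choosing $|J|=\lfloor(\ell-3)/2\rfloor$. Let $S=\{1,\ell\}$, and set
$$q_I=b,\qquad q_S=0,\qquad q_P=-\tfrac18e_{\ell+1}.$$
For $K\subseteq J$ and $0\le\theta\le1$, define
$$x_S=0,\qquad x_I=x^K(\theta p_I),\qquad x_P=M_{PP}^{-1}\big[(\tfrac18-\varepsilon x_{\ell-1})e_{\ell+1}-\theta p_P\big].$$
The vector $y=q+\theta p+Mx$ has $y_P=0$. Its restriction to $I$ is the vector of Lemma 2 if
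$$f(\theta):=\varepsilon^2x_{\ell+1}-\varepsilon\tau^K(\theta p_I)=0.$$
By Lemmas 2 and 3,
$$|f(\theta)-\kappa(\tfrac18-\theta)|\le\varepsilon2^{O(n)},$$
uniformly in $p$, $K$ and $\theta$, with an implicit constant independent of $C$. For large $C$ we obtain $f(0)>0>f(1)$, so $f$ has a root $\theta_K\in(0,1)$.

All the resulting vectors $x,y$ are bounded by $R^22^{O(n)}$, uniformly in $p$ and $K$. We may therefore apply Lemma 1, with $F=(I\setminus J)\cup P$, using one integer $B=2^{O(n)}$ divisible by $R^2$. The vector $\hat q$ does not depend on $p$, and $\hat q+\theta_Kp$ has knot set $K\cup S$. These are $2^{|J|}$ distinct proper subsets of $\{1,\dots,n\}$. Finally, $8\hat q$ is integral and has the same value of $\nu$. ∎

*Proof of Theorem 1.* For (i), apply Lemma 4 with $\ell=n-1$. For (ii), take $\ell=\lfloor n/2\rfloor$. Lemma 4 supplies $q'$ for all $p$ with a largest entry to the right of $\ell$. The reflected design has the form (6) with $n-\ell$ in place of $\ell$, so the lemma also supplies $q''$ for all other $p$. Both exponents are at least $(n-9)/4$. ∎

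*Remark.* Randomization does not avoid (ii). For any distribution of $p$ that depends only on the design, one of $q',q''$ requires at least $2^{n/4-4}$ pivots in expectation.

## 4. THE CASE OF EQUAL SPACING

**Theorem 2.** *There is $c>0$ such that, for all sufficiently large $n$, some integer vector $q$ with entries of $O(n)$ bits satisfies $\nu(T_n,\mathbf 1,q)\ge2^{cn}$.*

There are now no large gaps to amplify the drive. Instead we arrange permanent knots so that the direct effect of $\mathbf 1$ cancels at the indices that are to change. Let $\Sigma$ be the set of integers congruent to $0$ or $11$ modulo $24$.

**Lemma 5.** *There are sequences $z,\zeta$ on $\mathbb Z$, both vanishing on $\Sigma$, such that:*

*(i) $z$ has period $24$, $z_3=z_8=0$, $z_1=-140$, and $\Delta^4z=24$ off $\Sigma$;*

*(ii) $\zeta_{-1}=z_{-1}$, $\Delta^4\zeta=0$ off $\Sigma$, and $\zeta_{i+24}=\lambda\zeta_i$ for some $\lambda\in(0,1)$.*

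*Proof.* Consider the monic quartics
$$f(u)=u(u-3)(u-8)(u-11),\qquad g(u)=u(u-13)(u^2-13u-24).$$
The values of $f$ at $10,11,12$ and of $g$ at $-1,0,1$ are both $-140,0,432$. The values of $g$ at $12,13,14$ and of $f$ at $-1,0,1$ are both $432,0,-140$. Thus the formulas
$$z_i=f(i)\quad(-1\le i\le12),\qquad z_i=g(i-11)\quad(10\le i\le25)$$
consistently define a sequence of period $24$. Every five-point stencil centered off $\Sigma$ lies within one quartic piece. This proves (i).

For a cubic vanishing at $0$ and $h$, the values at $h-1,h+1$ are obtained from those at $-1,1$ by the matrix
$$\Pi_h=\begin{pmatrix}\frac{(h-1)(h-2)}{2(h+1)}&\frac h2\\[3pt]-\frac h2&-\frac{(h+1)(h+2)}{2(h-1)}\end{pmatrix}.$$
This follows by writing the cubic as $u(u-h)$ times a linear function. The product $\Pi_{13}\Pi_{11}$ has determinant $1$, trace $101/7$ and upper right entry $-867/35$. It therefore has an eigenvalue $\lambda\in(0,1)$ whose eigenvector has nonzero first entry. Scale that entry to $432$ and use the eigenvector as $(\zeta_{-1},\zeta_1)$. Joining cubics on spans of lengths $11$ and $13$, with three common values at each junction, gives (ii). ∎

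*Proof of Theorem 2.* We may take $p=24\cdot\mathbf 1$. Let $n'=24k-1$ be the largest integer of this form not exceeding $n$. Put $r=\lfloor c_0k\rfloor$ for a small absolute $c_0>0$, and define
$$I=\{24(k-r)+1,\dots,n'\},\qquad J=\{i\in I:i\equiv3\text{ or }8\pmod{24}\},$$
$$S=\{1\le i\le n:i\in\Sigma\text{ or }i>n'\}.$$
Let $F$ contain the indices outside $S\cup J$. Define $v\in\mathbb R^n$ to be $z-\zeta$ on $F$ and zero elsewhere.

The sequence $z-\zeta$ vanishes at $-1$ and on $\Sigma$, and it equals $-\zeta$ on $J$. Lemma 5 therefore gives
$$p-T_nv=\sigma e_{n'}-\delta\quad\text{on }F\cup J, \tag{7}$$
where $\sigma=-140-\zeta_{24k+1}$ and $\delta=\Delta^4(\zeta\mathbf 1_J)$, the product being taken entrywise. The vector $\delta$ is supported in $I$, and $\|\delta\|_\infty=O(\lambda^{k-r})$. For large $n$ we have $|\sigma|\ge2$.

Apply Lemma 2 on $I$ to the set $J\cup(S\cap I)$, whose differences repeat the pattern $3,5,3,13$. For $K\subseteq J$, put $K^*=K\cup(S\cap I)$ and consider the scalar equation
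$$\sigma\theta=\tau^{K^*}(-\theta\delta).$$
The coefficients of $\tau^{K^*}$ are at most $2^{O(r)}$. Choose $c_0$ so small that the quantities $2^{O(r)}\lambda^{k-r}$ arising here tend to zero. For large $n$, the equation then has a solution $\theta_K$ with $|\theta_K|\le2^{O(r)}$ and $\|\theta_K\delta\|_\infty\le1$.

Extend $b$ and $x^{K^*}$ by zero outside $I$, and put
$$x=x^{K^*}(-\theta_K\delta)-\theta_Kv,\qquad y=b+\theta_Kp+T_nx.$$
By (7) and Lemma 2, the hypotheses of Lemma 1 hold on $I$. Outside $I$ we have $x_S=0$. We also have $y=0$ on $F\setminus I$: since $x^{K^*}$ vanishes at the first index of $I$, its support is at distance at least three from $F\setminus I$.

Lemma 1, with one integer $B=2^{O(n)}$, gives an integer vector $\hat q$ such that $\hat q+\theta_Kp$ has knot set $K\cup S$ for every $K\subseteq J$. Choose an integer $\theta_0=2^{O(n)}$ exceeding every $|\theta_K|$, and put $q=\hat q-\theta_0p$. Then $\nu(T_n,\mathbf 1,q)\ge2^{|J|}=4^r$. ∎

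## 5. THE MATCHING UPPER BOUNDS

**Theorem 3.** *For every design of order $n\ge2$:*

*(i) every $p>0$ satisfies $\pi(M,p)\le2^{n/2+O(\sqrt{n\log n})}$;*

*(ii) some $p>0$ satisfies $\pi(M,p)\le2^{n/4+O(\sqrt{n\log n})}$.*

Together with Theorem 1, this proves (3). The main step is to count the knot sets that occur when only the two end coordinates of the right-hand side vary.

Extend the design arbitrarily to all integer indices. If $x$ is extended by zeros, then $Mx=DW^{-1}Dx$ on $\{1,\dots,n\}$. For any sequence $d$, put
$$m=W^{-1}Dd,\qquad \sigma_i=\beta_i(d_{i+1}-d_i),\qquad \Phi_i=\beta_i(d_{i+1}m_i-d_im_{i+1}).$$
Direct expansion gives
$$\sigma_i-\sigma_{i-1}=w_im_i,\qquad \Phi_i-\Phi_{i-1}=w_im_i^2-d_i(Dm)_i. \tag{8}$$
If $d_i=0$, then $\Phi_i=\sigma_im_i$ and $\Phi_{i-1}=\sigma_{i-1}m_i$.

**Lemma 6.** *Suppose $s<j<t$, $d_s=d_j=d_t=0$, and $(Dm)_i=0$ for $s<i<t$. Then either $d=0$ on $[s-1,t+1]$, or $d$ has exactly three zeros in $[s,t]$ and*
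$$\Phi_{s-1}<0,\qquad\Phi_s\le0,\qquad\Phi_{t-1}\ge0,\qquad\Phi_t>0.$$

*Proof.* On $[s,t]$, $m$ is an affine function of $\alpha$. Replacing $d$ by $-d$ if necessary, assume that it is nondecreasing. The slopes $\sigma_i$ have weighted mean zero, with positive weights, on each of $[s,j-1]$ and $[j,t-1]$.

If $m_s\ge0$, these slopes are nondecreasing, so they all vanish. Then $m_j=0$, which forces $m=0$ on $[s,t]$ and gives the first alternative. The case $m_t\le0$ is symmetric.

Otherwise $m_s<0<m_t$, and the slopes first decrease and then increase. If $\sigma_s<0$, some slope in $[s,j-1]$ is positive. All later slopes in $[s,t-1]$ are then positive, contradicting the second mean. Hence $\sigma_s\ge0$, and symmetrically $\sigma_{t-1}\ge0$. By (8), $\sigma_{s-1}$ and $\sigma_t$ are positive. This proves the four inequalities.

Finally, suppose there are four zeros $s<j_1<j_2<t$ in this last case. The same argument applied to $s,j_1,j_2$ gives $m_{j_2}>0$ and $\sigma_{j_2}>0$. Then $d_t>0$, a contradiction. ∎

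**Lemma 7.** *For a design of order $n\ge2$ and any $r\in\mathbb R^n$, the vectors $r+\lambda e_1+\mu e_n$, with $\lambda,\mu\in\mathbb R$, have at most $4(n+2)^62^{n/2}$ distinct knot sets.*

*Proof.* A small perturbation of $r$ destroys none of these knot sets. We may thus assume that no point of the plane has three degenerate indices.

The basis of each knot set is feasible on a polyhedron in the $(\lambda,\mu)$-plane. This polyhedron contains no line, so it has a vertex. At a vertex there are exactly two degenerate indices $j<j'$, and at most four bases are feasible. It suffices to count vertices.

For the solution at a vertex, let $Z=\{i:y_i>0\}\cup\{0,n+1\}$. Let $s<j<t$ and $s'<j'<t'$ be the neighbors of $j$ and $j'$ in $Z$. We claim that
$$\text{neither }Z\cap[0,s]\text{ nor }Z\cap[t',n+1]\text{ contains two consecutive integers.} \tag{9}$$
Suppose $i,i+1\in Z$ with $i\ge t'$. Since $M$ is 5-diagonal, varying $\mu$ with the basis fixed changes no variable of index below $i$. Both tight constraints remain tight, which is impossible at a vertex. The left side is symmetric.

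Set $x_0=x_{n+1}=0$. Absorb $\lambda$ and $\mu$ by taking $x_{-1}$ and $x_{n+2}$ to be the appropriate positive multiples of them. Then
$$y=r+DW^{-1}Dx\quad\text{on }[1,n],$$
and the extended sequence $x$ determines the vertex. Fix the six indices $s,j,t,s',j',t'$.

*The middle is determined.* Let $d$ be the difference of the sequences of two vertices with these indices. Complementarity gives $d_i(Dm)_i\le0$ on $[1,n]$. Thus $\Phi$ is nondecreasing on $[0,n]$, by (8).

If $s=s'$, then $d$ has four zeros in $[s,t]$, and Lemma 6 gives $d=0$ on $[s-1,t+1]$. Otherwise $t\le s'$, and Lemma 6 gives $\Phi_{t-1}\ge0\ge\Phi_{s'}$. Hence $\Phi$ vanishes on $[t-1,s']$. The first alternative of Lemma 6 must then hold for both triples, and (8) gives $m=0$ on $[t,s']$. In either case $d=0$ on $[s-1,t'+1]$.

*There are few continuations.* Let $t'\le h\le n+1$, and consider the vertices under discussion that have $h\in Z$ and prescribed values $x_{h-1},x_{h+1}$. We show by downward induction that they have at most $2^{(n+1-h)/2}$ restrictions to $[h-1,n+2]$. This is clear for $h=n+1$.

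For $h\le n$, take two such sequences $x,\tilde x$. Let $f\le\tilde f$ be their next elements of $Z$ after $h$. By (9), $f\ge h+2$. For $d=x-\tilde x$ we have $d_{h-1}=d_h=d_{h+1}=0$, so $m_h=0$. Also $m$ is affine in $\alpha$ on $[h,f]$. By (8), $d$ is either zero throughout $[h+2,f+1]$ or has one strict sign there.

If $\tilde f=f$, the sequences therefore agree on $[h-1,f+1]$. The case $\tilde f=f+1$ is impossible. Indeed, there are no degenerate indices to the right of $t'$, so (9) would give
$$d_f=-\tilde x_f<0<x_{f+1}=d_{f+1}.$$
The possible values of $f-h$ are thus at least two, and no two are consecutive. By induction, the number of restrictions is at most
$$\sum_{i\ge1}2^{(n+1-h-2i)/2}=2^{(n+1-h)/2}.$$

The same argument to the left of $s$ gives a factor $2^{s/2}$. Each choice of the six indices therefore accounts for at most $2^{(s+n+1-t')/2}\le2^{n/2}$ vertices. ∎

**Lemma 8.** *Fix a design, vectors $p,q$, and an interval $I$ of $\ell\ge2$ indices. As $K$ ranges over the knot sets of $q+\theta p$, $\theta\in\mathbb R$, there are at most $2^{\ell/2+O(\sqrt{\ell\log\ell})}$ distinct sets $K\cap I$.*

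*Proof.* Divide $I$ into $\lceil\ell/h\rceil$ consecutive blocks of size at most $h=\lceil\sqrt{\ell\log\ell}\rceil$. Let $X$ be a subset of a block $B$, and let $U$ consist of the indices strictly between the least and greatest elements of $X$. Take $U$ empty if $X$ is empty.

Call $X$ *possible at $\theta$* if $|U|\le1$, or if $X\cap U$ is the knot set, for $M_{UU}$, of some vector differing from $(q+\theta p)_U$ only in its two end coordinates. We use three facts.

1. If $K$ is the knot set of $q+\theta p$, then $K\cap B$ is possible at $\theta$. The $x$-variables adjacent to $U$ vanish, so variables outside $U$ affect only its two end rows.
2. At most $h^{O(1)}2^{|B|/2}$ subsets of $B$ are possible at any one $\theta$. This follows from Lemma 7, since $M_{UU}$ is itself the matrix of a design.
3. The values of $\theta$ at which $X$ is possible form an interval, because they are the projection of a convex set.

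There are at most $\ell2^h$ pairs $(B,X)$. The endpoints of their intervals divide the line into at most $4\ell2^h+1$ points and open intervals, on each of which all the lists of possible subsets are constant. The required number is therefore at most
$$(4\ell2^h+1)\,2^{\ell/2}\,h^{O(\lceil\ell/h\rceil)}=2^{\ell/2+O(\sqrt{\ell\log\ell})}.\qquad∎$$

**Lemma 9.** *Let $g\in L$ and $j\notin L$. Suppose that no two consecutive indices strictly between $g$ and $j$ both lie outside $L$. Then $(M_{LL}^{-1}M_{Lj})_g$ is nonzero and has sign $(-1)^{g+j+b}$, where $b$ counts the elements of $L$ strictly between $g$ and $j$.*

*Proof.* Put $L'=(L\setminus\{g\})\cup\{j\}$ and $\hat M_{il}=(-1)^{i+l}M_{il}$. By Cramer's rule the entry equals
$$(-1)^{g+j+b}\det\hat M_{LL'}/\det M_{LL}.$$
We have $\hat M=|A|W^{-1}|A|^T$ and $|A|=U\operatorname{diag}(\beta)V$. Here $U$ has ones in positions $(i,i-1),(i,i)$, and $V$ has ones in positions $(i,i),(i,i+1)$. A minor of either bidiagonal matrix is the product of the diagonal entries of the corresponding submatrix. All terms in the Cauchy–Binet expansion of $\det\hat M_{LL'}$ are thus nonnegative.

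The $k$-th elements of $L$ and $L'$ satisfy $|l_k-l'_k|\le2$. The strictly increasing sequence $h_k=\max(l_k,l'_k)-1$ is within one of both. For $H=\{h_k\}$, the intermediate indices $\min(l_k,h_k)$ give a positive term in the expansion of $\det|A|_{LH}$. Likewise $\det|A|_{L'H}>0$. Hence $\det\hat M_{LL'}>0$. ∎

*Proof of Theorem 3.* Part (i) is Lemma 8 with $I=\{1,\dots,n\}$.

For (ii), put $c=\lfloor n/2\rfloor$ and $p=\mathbf 1+R^2e_c+Re_{c+1}$. For $j\notin L$, the derivative of $y_j$ with respect to $\theta$ in the basis $L$ is
$$\varphi(j,L)=p_j-M_{jL}M_{LL}^{-1}p_L.$$
Let $q$ be generic. As $\theta$ decreases, a pivot between $L$ and $L\cup\{j\}$ adds $j$ if $\varphi(j,L)>0$ and removes it if $\varphi(j,L)<0$. There are finitely many of these polynomials in $R$, and none depends on $q$. Fix $R$ so large that each nonzero one has the sign of its leading coefficient.

The index $c$ then never leaves the basis, and $c+1$ cannot leave while $c$ is nonbasic. Apart from at most two transitional pivots, the run consists of three phases, some possibly empty:

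(a) $c$ and $c+1$ are nonbasic;

(b) $c+1$ is basic and $c$ is nonbasic;

(c) $c$ is basic.

In phase (a), the problem splits into two independent problems of order at most $\lceil n/2\rceil$. Part (i) bounds their pivots.

Put $g=c+1$ in phase (b) and $g=c$ in phase (c). We claim that within either phase, the set $L\cap(g,n]$ never returns to a value it has left. Suppose it does, and let $j$ be the smallest index above $g$ pivoted in the meantime. Then $j$ both enters and leaves, while $L\cap[g,j)$ stays fixed.

If $(g,j)$ contains two consecutive nonbasic indices, the variables to their right solve an independent parametric LCP during this time. A knot set of that problem would recur, contrary to the convexity of its cone.

Otherwise Lemma 9 applies. The coefficient of $p_g$ in $\varphi(j,L)$ is nonzero and has the same sign at all these pivots on $j$. It is also the leading coefficient in $R$. Thus $j$ cannot both enter and leave, and the claim follows.

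By Lemma 8, each of the two phases has at most $2^{n/4+O(\sqrt{n\log n})}$ pivots to the right of $g$. The left side is symmetric. Adding these bounds proves (ii). ∎

## 6. CONSEQUENCES FOR LEMKE'S METHOD

For a P-matrix and generic $q$, Lemke's method with covering vector $p$ follows the same path as the parametric algorithm, with at most one additional pivot; see [2] and [13, Section 5]. Both equalities in (3), and Theorem 2, therefore hold for Lemke's method. In particular, the standard covering vector can produce an exponential path for a symmetric positive definite 5-diagonal Toeplitz matrix with entries of absolute value at most six.

Theorem 1(ii) concerns vectors chosen without the observations, as all the vectors proposed in [13] are, and its design has three exponentially long gaps. For equal spacing we have proved that $\mathbf 1$ has an exponential worst case and that no $n$-step vector exists when $n\ge14$. The growth of $\min_{p>0}\pi(T_n,p)$ remains open.

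## REFERENCES

1. J. Bento, R. Furmaniak and S. Ray, "On the complexity of the weighted fused lasso", arXiv:1801.04987 (2018).
2. R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).
3. Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680 (2026).
4. Y. Fathi, "Computational complexity of LCPs associated with positive definite symmetric matrices", *Mathematical Programming* 17 (1979) 335–344.
5. F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition, AMS Chelsea (2002).
6. B. Gärtner, M. Jaggi and C. Maria, "An exponential lower bound on the complexity of regularization paths", arXiv:0903.4817 (2009).
7. B. Gärtner and M. Sprecher, "A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem", arXiv:1112.0217 (2011).
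8. C. Hildreth, "Point estimates of ordinates of concave functions", *Journal of the American Statistical Association* 49 (1954) 598–619.
9. V. Klee and G. J. Minty, "How good is the simplex algorithm?", in *Inequalities III*, Academic Press (1972) 159–175.
10. J. Mairal and B. Yu, "Complexity analysis of the lasso regularization path", arXiv:1205.0079 (2012).
11. W. D. Morris, Jr. and J. Lawrence, "Geometric properties of hidden Minkowski matrices", *SIAM Journal on Matrix Analysis and Applications* 10 (1989) 229–232.
12. K. G. Murty, "Computational complexity of complementary pivot methods", *Mathematical Programming Study* 7 (1978) 61–73.
13. J. S. Pang, "Linear complementarity problems solvable by an efficient polynomially bounded pivoting algorithm", MRC Technical Summary Report 2597, University of Wisconsin–Madison (1983).
14. J. S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm", *Mathematical Programming Study* 25 (1985) 13–27.
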